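# Training ν-Support Vector Regression on Noisy Data: The Number of Iterations of Decomposition Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decomposition methods for ν-support vector regression (ν-SVR) slow down sharply as $C$ grows, an effect which Chang and Lin (2002) reported and left unexplained. We relate it to the noise in the target values. For arbitrary inputs and any bounded kernel, independent noise of scale $\sigma$ gives the dual problem an error bound which does not involve the smallest eigenvalue of the kernel matrix. Consequently, the two-variable method which resolves near ties in favor of free variables reaches tolerance $\eta$ on $l$ data points in $\tilde O(\nu l+C\nu l/\sigma+Cd\min\{1/\eta,l/\sigma\})$ iterations, where $d$ is the effective dimension. The original selection rule obeys the same bound with an additional factor, the number of free variables. For the RBF kernel on well separated inputs, the order $C\nu l/\sigma$ is optimal among all two-variable methods, up to logarithmic factors. We also bound in advance the largest useful value of ν.

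## 1 Introduction

The ν-support vector regression of Schölkopf et al. (2000) fits a tube to data $(\mathbf x_1,y_1),\dots,(\mathbf x_l,y_l)\in R^n\times R$ and treats the width of the tube as a variable. With the scaling of $C$ used in LIBSVM, the primal problem is

$$\min_{\mathbf w,\,b,\,\epsilon\ge0}\ \frac12\mathbf w^T\mathbf w+C\Big(\nu l\epsilon+\sum_{i=1}^l\max\{0,|y_i-\mathbf w^T\phi(\mathbf x_i)-b|-\epsilon\}\Big).$$

Let $Q_{ij}=\phi(\mathbf x_i)^T\phi(\mathbf x_j)$ and $\mathbf e=(1,\dots,1)^T$. Chang and Lin (2002) showed that the dual can be written with two equalities:

$$\begin{aligned}\min\ &\tfrac12(\boldsymbol\alpha-\boldsymbol\alpha^*)^T\mathbf Q(\boldsymbol\alpha-\boldsymbol\alpha^*)+\mathbf y^T(\boldsymbol\alpha-\boldsymbol\alpha^*)\\ &\mathbf e^T\boldsymbol\alpha=\mathbf e^T\boldsymbol\alpha^*=C\nu l/2,\qquad 0\le\alpha_i,\alpha_i^*\le C.\end{aligned}\tag{1.1}$$

They solved (1.1) by Sequential Minimal Optimization (SMO) (Platt 1998). Each iteration updates the pair of variables which most violates the Karush-Kuhn-Tucker (KKT) condition, until the violation is below a tolerance $\eta$. The number of iterations increased with ν, and it increased dramatically with $C$. They left the second observation unexplained.

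Existing theory does not predict these counts. SMO is known to terminate (Keerthi and Gilbert 2002). Rate certifying selections reach objective error $\xi$ in roughly $C^2l^2/\xi$ iterations (Hush et al. 2006; List and Simon 2007), which is a sublinear rate. Linear rates for SMO and related methods (Chen et al. 2006; List and Simon 2009; Wang and Lin 2014) depend on small eigenvalues of $\mathbf Q$ or on error bound constants with no polynomial estimate. For the RBF kernel on a fixed cube, the smallest eigenvalue decays faster than every power of $l$.

In this paper we use a feature of regression: the targets are noisy real numbers, and they enter (1.1) only through the linear term. Thus the data supply the perturbation needed for a smoothed analysis in the sense of Spielman and Teng (2004). The inputs and the regression function remain arbitrary, and $\mathbf Q$ may be singular. For Gaussian or Laplace noise of scale $\sigma$, we prove that a slight modification of the method of Chang and Lin needs at most

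$$\nu l+\frac{C\nu l}{\sigma}+Cd\min\Big\{\frac1\eta,\frac l\sigma\Big\}\tag{1.2}$$

iterations, up to logarithmic factors. Here $d\le l+1$ is the effective dimension of $\mathbf Q$. The last term can be dropped when $\eta\ge\sigma d/(\nu l)$, and we give a matching lower bound for that range. As $\eta\to0$, the dependence on $\eta$ is only logarithmic. For the unmodified method we lose a factor of at most $O(l)$. To our knowledge, these are the first linear rates for SMO whose constants are polynomial in $l$ and $C/\sigma$ for every bounded kernel.

Several ingredients have precedents. Lemma 2 is a continuous form of the isolation lemma (Mulmuley et al. 1987; Beier and Vöcking 2006), and it quantifies the generic quadratic growth studied by Bolte et al. (2011). Shalev-Shwartz and Zhang (2013) refined the analysis of dual coordinate ascent by counting the data near a kink of the loss. They take this count as a parameter, whereas we bound it. The use of the 1-norm for greedy selections follows Nutini et al. (2015) and Ramesh et al. (2023). Growth of the number of iterations with $C$ was studied for linear classification by Kao et al. (2004).

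Section 2 shows that noise makes the dual objective grow quadratically. Section 3 counts the data near the boundary of the tube. The upper bounds are in Section 4 and the lower bounds in Section 5. In Section 6 we compare them with the published experiments.

## 2 The Relation Between Noise and Quadratic Growth

Throughout, $l\ge4$, $1/l\le\nu\le1$, and $\mathbf Q$ is positive semidefinite with $Q_{ii}\le1$. The inputs are fixed; if they are random, we condition on them. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Assumption 1** *The targets are independent, and each $y_i$ has a density $\rho_i$ such that*

$$\rho_i(z)\le p\,\max\big\{\nu,\ \min(\Pr(y_i\le z),\Pr(y_i\ge z))\big\}\quad\text{for all }z.$$

The assumption places no restriction on the means. It holds in the following cases.

- For Laplace noise of scale $\sigma$, take $p=1/\sigma$.
- For Gaussian noise of variance $\sigma^2$, take $p=(1+\sqrt{2\log(1/\nu)})/\sigma$. Indeed, the standard normal density at $z\ge0$ is at most $1+z$ times the tail probability, and it is at most ν when $z\ge\sqrt{2\log(1/\nu)}$.
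- For arbitrary densities bounded by $p_0$, take $p=p_0/\nu$.

It always implies $\rho_i\le p$, and it remains true if ν is increased.

We divide the variables by $C$. Write $\mathbf a=(\boldsymbol\alpha,\boldsymbol\alpha^*)/C\in[0,1]^{2l}$, $\beta_i=a_i-a_{l+i}$, and $\mathbf q=\mathbf y/C$. We call $\{1,\dots,l\}$ and $\{l+1,\dots,2l\}$ the two *blocks*. In each block the entries of $\mathbf a$ sum to $\nu l/2$. The objective of (1.1) is $C^2F(\boldsymbol\beta)$, where

$$F(\boldsymbol\beta)=\tfrac12\boldsymbol\beta^T\mathbf Q\boldsymbol\beta+\mathbf q^T\boldsymbol\beta .$$

The first lemma lets us pass between $\mathbf a$ and $\boldsymbol\beta$, even when $\alpha_i$ and $\alpha_i^*$ are both positive.

**Lemma 1** *The feasible vectors $\mathbf a$ map onto*

$$P=\{\boldsymbol\beta\in[-1,1]^l:\ \mathbf e^T\boldsymbol\beta=0,\ \|\boldsymbol\beta\|_1\le\nu l\}.$$

*If $\mathbf a$ maps to $\boldsymbol\beta$ and $\boldsymbol\beta'\in P$, then some feasible $\mathbf a'$ maps to $\boldsymbol\beta'$ and satisfies $\|\mathbf a-\mathbf a'\|_1\le6\|\boldsymbol\beta-\boldsymbol\beta'\|_1$.*

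**Proof.** Feasible vectors clearly map into $P$. Those which map to a given $\boldsymbol\beta\in P$ have the form $a_i=\max(\beta_i,0)+u_i$, $a_{l+i}=\max(-\beta_i,0)+u_i$, where

$$0\le u_i\le1-|\beta_i|,\qquad \mathbf e^T\mathbf u=(\nu l-\|\boldsymbol\beta\|_1)/2.$$

Such a $\mathbf u$ exists because $\nu\le1$.

Let $s=\|\boldsymbol\beta-\boldsymbol\beta'\|_1$. Truncating each $u_i$ at $1-|\beta_i'|$ changes $\mathbf u$ by at most $s$ in the 1-norm. Its sum is then within $3s/2$ of the value required for $\boldsymbol\beta'$. We correct the sum by moving entries in one direction within their bounds. This gives $\|\mathbf u-\mathbf u'\|_1\le5s/2$, so $\|\mathbf a-\mathbf a'\|_1\le s+5s$. □

**Definition 1** *Let $\hat{\boldsymbol\beta}$ be the minimizer of $F$ on $P$ with the least Euclidean norm. Define $\Delta(\boldsymbol\beta)=F(\boldsymbol\beta)-F(\hat{\boldsymbol\beta})$ and*

$$\mu_i=\inf\Big\{\frac{\Delta(\boldsymbol\beta)}{(\beta_i-\hat\beta_i)^2}:\ \boldsymbol\beta\in P,\ \beta_i\ne\hat\beta_i\Big\},\qquad H=\sum_{i=1}^l\frac1{\mu_i}.$$

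**Lemma 2** *For all $i$ and $\mu>0$, $\Pr(\mu_i<\mu)\le40Cp\mu$. Hence, almost surely, the minimizer is unique and*

$$\|\boldsymbol\beta-\hat{\boldsymbol\beta}\|_2^2\le H\Delta(\boldsymbol\beta)\quad\text{for all }\boldsymbol\beta\in P.\tag{2.1}$$

**Proof.** Fix $q_j$ for $j\ne i$. Write $F_z$ for the objective and $h(z)$ for $\hat\beta_i$ when $q_i=z$. Adding the optimality inequalities at $z$ and $z'$ gives $(z-z')(h(z)-h(z'))\le0$. Thus $h$ is nonincreasing, with values in $[-1,1]$.

Suppose $\mu_i<\mu$ at $z$. Then some $\boldsymbol\beta\in P$ has $s=\beta_i-h(z)\ne0$ and $F_z(\boldsymbol\beta)<\min_PF_z+\mu s^2$. Put $z'=z-2\mu s$. Comparing the minimizer of $F_{z'}$ with $\boldsymbol\beta$ gives

$$\min_PF_z-2\mu s\,h(z')\le F_z(\boldsymbol\beta)-2\mu s\beta_i .$$

Therefore $s(h(z')-h(z))>s^2/2$, which implies

$$|z'-z|<4\mu\,|h(z')-h(z)|.\tag{2.2}$$

So every such $z$ is an endpoint of a nondegenerate closed interval satisfying (2.2). By the Vitali covering lemma, these intervals have a disjoint subfamily whose fivefold enlargements cover them all. Since $h$ has total variation at most 2, the subfamily has total length at most $8\mu$. Hence the set of such $z$ has measure at most $40\mu$. The density of $q_i$ is at most $Cp$, which proves the first claim.

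In particular all $\mu_i$ are positive almost surely. Summing $(\beta_i-\hat\beta_i)^2\le\Delta(\boldsymbol\beta)/\mu_i$ gives (2.1). □

## 3 Data Near the Boundary of the Tube

The progress of SMO is governed by distances in the 1-norm. Converting (2.1) directly would lose a factor $l$. To avoid this, we show that few variables can be moved at a small first-order cost.

**Definition 2** *If $\lambda_1,\dots,\lambda_l$ are the eigenvalues of $\mathbf Q$, define*

$$d=1+\sum_{k=1}^l\min\{1,Cp\lambda_k\}.$$

Within a factor of two, $d-1$ is the effective dimension of kernel ridge regression with ridge $1/(Cp)$ (Zhang 2005). We first bound the size of $\mathcal F=\{i:0<|\hat\beta_i|<1\}$. Such points lie on the boundary of the tube, and Gunter and Zhu (2005) used the number of boundary points to estimate the degrees of freedom of SVR.

**Lemma 3** $E|\mathcal F|\le320d$.

**Proof.** Split the spectral decomposition as $\mathbf Q=\mathbf Q_1+\mathbf Q_2$, where $\mathbf Q_1$ contains the $r$ eigenvalues above $1/(Cp)$. Then $r+Cp\operatorname{tr}\mathbf Q_2=d-1$.

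Let $Z$ be the space of vectors $\mathbf z$ supported on $\mathcal F$ such that

$$\mathbf Q_1\mathbf z=0,\qquad\mathbf e^T\mathbf z=0,\qquad\sum_i\operatorname{sign}(\hat\beta_i)z_i=0.$$

Its codimension in $R^{\mathcal F}$ is at most $r+2$. For $\mathbf z\in Z$, the point $\hat{\boldsymbol\beta}+t\mathbf z$ is in $P$ for small $t$ of either sign. The linear term in $t$ must therefore vanish, and $\Delta(\hat{\boldsymbol\beta}+t\mathbf z)=t^2\mathbf z^T\mathbf Q_2\mathbf z/2$. Hence

$$\mu_i\le\frac{\mathbf z^T\mathbf Q_2\mathbf z}{2z_i^2}\quad\text{if }\mathbf z\in Z,\ z_i\ne0.\tag{3.1}$$

Fix nonrandom $\omega_i>\sqrt{(\mathbf Q_2)_{ii}}$. On $R^{\mathcal F}$, let $\mathbf W=\operatorname{diag}(\omega_i)$ and let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathbf WZ$. The $i$th column $\mathbf z^i$ of $\mathbf W^{-1}\boldsymbol\Pi$ lies in $Z$, and its $i$th entry is $\Pi_{ii}/\omega_i$. Moreover,

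$$\sum_{i\in\mathcal F}(\mathbf z^i)^T\mathbf Q_2\mathbf z^i\le\sum_{i\in\mathcal F}\frac{(\mathbf Q_2)_{ii}}{\omega_i^2}\le|\mathcal F|,\qquad\sum_{i\in\mathcal F}(1-\Pi_{ii})\le r+2.$$

Thus at least $|\mathcal F|/2-2(r+2)$ indices have both $(\mathbf z^i)^T\mathbf Q_2\mathbf z^i<2$ and $\Pi_{ii}\ge1/2$. By (3.1), they satisfy $\mu_i<4\omega_i^2$. Lemma 2 now gives

$$E|\mathcal F|\le4(r+2)+320Cp\sum_{i=1}^l\omega_i^2.$$

Letting $\omega_i^2$ decrease to $(\mathbf Q_2)_{ii}$ completes the proof. □

Next we locate the tube. Let $\hat{\mathbf g}=\mathbf Q\hat{\boldsymbol\beta}+\mathbf q$, so that $C\hat g_i=y_i-\mathbf w^T\phi(\mathbf x_i)$ for the optimal $\mathbf w$. Put $K=\lceil\nu l/2\rceil$. Let $\tau_1$ be the $K$th smallest entry of $\hat{\mathbf g}$ and $\tau_2\ge\tau_1$ the $K$th largest.

Any optimal $\hat{\mathbf a}$ minimizes the linear function $\sum_i\hat g_i(a_i-a_{l+i})$ over the feasible set. Since $K-1<\nu l/2\le K$, it follows that

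$$\hat a_i=\begin{cases}1&\hat g_i<\tau_1,\\0&\hat g_i>\tau_1,\end{cases}\qquad\hat a_{l+i}=\begin{cases}1&\hat g_i>\tau_2,\\0&\hat g_i<\tau_2.\end{cases}\tag{3.2}$$

This is the KKT condition with $b-\epsilon=C\tau_1$ and $b+\epsilon=C\tau_2$. Define

$$\gamma_i=\min\{|\hat g_i-\tau_1|,|\hat g_i-\tau_2|\},\qquad N(\delta)=\#\{i:\gamma_i\le\delta\}.$$

By convexity, the two equality constraints and (3.2), every feasible $\mathbf a$ satisfies

$$\begin{aligned}\Delta(\boldsymbol\beta)\ge\hat{\mathbf g}^T(\boldsymbol\beta-\hat{\boldsymbol\beta})&=\sum_i\big(|\hat g_i-\tau_1|\,|a_i-\hat a_i|+|\hat g_i-\tau_2|\,|a_{l+i}-\hat a_{l+i}|\big)\\&\ge\sum_i\gamma_i|\beta_i-\hat\beta_i|.\end{aligned}\tag{3.3}$$

**Lemma 4** *For $0\le\delta\le1/(Cp)$, we have $EN(\delta)=O(d+Cp\nu l\delta)$. If $\nu\ge1/2$, this holds for all $\delta\ge0$.*

**Proof.** Sort the entries of $\hat{\mathbf g}$, breaking ties by index. Call the indices in positions $K$ and $l+1-K$ pivots. The pivots and $\mathcal F$ contribute $O(d)$ to $EN(\delta)$.

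Fix $i$, condition on $q_j$ for $j\ne i$, and define $h$ as in Lemma 2. Let $J$ be the set of values of $q_i$ for which $\gamma_i\le\delta$ and $i$ is neither a pivot nor in $\mathcal F$.

Fix $v\in\{-1,0,1\}$. When $h(q_i)=v$, the vector $\hat{\boldsymbol\beta}$ minimizes $F$ on $\{\boldsymbol\beta\in P:\beta_i=v\}$, where $q_i$ only adds a constant. All minimizers of this convex quadratic problem have the same $\mathbf Q\boldsymbol\beta$. Hence, on the set $\{h=v\}$, the values $\hat g_j$ for $j\ne i$ and $\hat g_i-q_i$ are constant.

If $i$ is not a pivot, then $\tau_1$ is the $(K-1)$th or $K$th smallest of the other entries, and likewise there are two candidates for $\tau_2$. So $J$ is covered by twelve intervals of length $2\delta$. This gives $\Pr(q_i\in J)\le24Cp\delta$, which proves the result for $\nu\ge1/2$.

Now let $\nu<1/2$, so that $2K\le l$. We claim that

$$\hat\beta_i=0\ \text{ implies that at least $K$ other entries are $\le\hat g_i$ and at least $K$ are $\ge\hat g_i$.}\tag{3.4}$$

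Suppose fewer than $K$ other entries are at most $\hat g_i$. They cannot hold the mass $\nu l/2$ of the first block, so optimality forces $\hat a_i>0$. Also, at least $l-K\ge K$ entries exceed $\hat g_i$, so $\hat a_{l+i}=0$ by (3.2). Thus $\hat\beta_i>0$. The other half of (3.4) is symmetric.

Let $U=\{z:h(z)\ne0\}$ and let $\pi_i$ be the conditional probability that $q_i\in U$. Every $z\in J$ is at distance at most $\delta$ from $U$. Indeed, if $h(z)=0$, then by (3.4) the numbers $\tau_1\le\hat g_i\le\tau_2$ are such that $\tau_1$ and $\tau_2$ are the $K$th smallest and $K$th largest of the other entries. Move $q_i$ by more than $\delta$ toward the nearer of them. If $h$ were still zero, the other entries would be unchanged and (3.4) would fail.

Put $\psi(z)=\max\{\nu,\min(\Pr(q_i\le z),\Pr(q_i\ge z))\}$. As $h$ is monotone, each point of $U$ is the endpoint of a half-line contained in $U$. Hence $\psi\le\nu+\pi_i$ on $U$. By Assumption 1, the density of $q_i$ is at most $Cp\psi$, so $\log\psi$ is $Cp$-Lipschitz. Since $Cp\delta\le1$, the density on $J$ is at most $3Cp(\nu+\pi_i)$, and

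$$\Pr(q_i\in J)\le72Cp\delta(\nu+\pi_i).$$

Finally, $\sum_iE\pi_i=E\#\{i:\hat\beta_i\ne0\}\le\nu l+E|\mathcal F|$. Summing over $i$ and using Lemma 3 and $Cp\delta\le1$ gives the result. □

These counts already say something about the parameter ν. Chang and Lin (2002) defined a threshold $\nu^*$ above which ν-SVR reduces to ϵ-SVR with $\epsilon=0$, and noted that it is hard to know before training. In our notation, $\nu^*$ is the least value of $\|\boldsymbol\beta\|_1/l$ among the minimizers for $\nu=1$.

**Theorem 1** *Under Assumption 1:*

1. *The fraction of points with $\hat\beta_i\ne0$ and the fraction strictly outside the tube both have expected absolute deviation $O(d/l)$ from ν.*
2. $E(1-\nu^*)=O(d/l)$.

**Proof.** At least $2K-2N(0)$ points have $\hat g_i\notin[\tau_1,\tau_2]$, and they have $|\hat\beta_i|=1$ by (3.2). So both counts lie between $\nu l-2N(0)$ and $\nu l+|\mathcal F|$. Lemmas 3 and 4 give the first statement. For $\nu=1$ the same count gives

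$$\|\hat{\boldsymbol\beta}\|_1\ge l-2N(0).\tag{3.5}$$

The minimizer is almost surely unique, so the second statement follows. □

## 4 Algorithms

For a feasible $\mathbf a$, the gradient of the objective has entries $g_i=(\mathbf Q\boldsymbol\beta+\mathbf q)_i$ and $g_{l+i}=-g_i$. For each block $I$, let

$$m_I=\min\{g_k:k\in I,\ a_k<1\},\qquad M_I=\max\{g_k:k\in I,\ a_k>0\}.$$

The *violation* is $V=\max\{0,\max_I(M_I-m_I)\}$. In our scaling the stopping condition is $V<\eta/C$.

If $\mathbf a'$ is optimal, the positive and negative parts of $\mathbf a-\mathbf a'$ have equal mass in each block. Convexity therefore gives

$$\Delta\le\mathbf g^T(\mathbf a-\mathbf a')\le\tfrac12V\|\mathbf a-\mathbf a'\|_1\le\nu lV.\tag{4.1}$$

With noisy targets, this can be improved to a bound quadratic in $V$. The bound holds at all feasible points simultaneously, so the dependence of the iterates on $\mathbf y$ causes no difficulty.

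**Theorem 2** *Let $0<\theta<1$. Under Assumption 1, with probability at least $1-\theta$, every feasible $\mathbf a$ satisfies*

$$\Delta\le O\big(\theta^{-2}\log^2(l/\theta)\big)\Big(Cp\nu l\,V^2+d\min\{V,\ Cpl\,V^2\}\Big).$$

**Proof.** Write $\Lambda=Cp\nu l$ and

$$B=\sup_{0\le\delta\le1/(Cp)}\frac{N(\delta)}{\Lambda\delta+d}.$$

Consider $\delta_k=2^{-k}/(Cp)$ for $0\le k\le\lceil\log_2l\rceil$. The last of these satisfies $\Lambda\delta_k\le1\le d$. Since $N$ is monotone, $B\le2\sum_kN(\delta_k)/(\Lambda\delta_k+d)$. Lemma 4 gives $EB=O(\log l)$.

By Lemma 2, with probability at least $1-\theta/3$ every $1/\mu_i$ is at most $X=120Cpl/\theta$. Also,

$$E\min\{1/\mu_i,X\}\le\int_0^X\min\{1,40Cp/s\}\,ds=40Cp\,(1+\log(3l/\theta)).$$

Two applications of Markov's inequality show that, with probability at least $1-\theta$,

$$B=O(\theta^{-1}\log l),\qquad H=O(\theta^{-1}Cpl\log(l/\theta)).\tag{4.2}$$

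The rest is deterministic. If $V=0$ or $6V>1/(Cp)$, then (4.1) gives $\Delta\le6\Lambda V^2$. Otherwise let $s=\sum_{\gamma_i\le6V}|\beta_i-\hat\beta_i|$. By (4.1), Lemma 1 and (3.3),

$$\Delta\le3V\|\boldsymbol\beta-\hat{\boldsymbol\beta}\|_1\le3V\Big(s+\frac{\Delta}{6V}\Big),$$

so $\Delta\le6Vs$. Clearly $s\le2N(6V)$, and (2.1) gives $s^2\le N(6V)H\Delta$. Hence

$$\Delta\le N(6V)\min\{12V,\ 36HV^2\}\le72B\Lambda V^2+36Bd\min\{V,HV^2\}.$$

Substituting (4.2) proves the theorem. □

We now describe the methods. As in (Chang and Lin 2002), they start from a point with $\boldsymbol\alpha=\boldsymbol\alpha^*$ and at most two *free* variables, that is, variables with $0<a_k<1$. Each iteration works in a block $I$ with $M_I-m_I=V$ and selects $i,j\in I$ by one of the following rules.

**Rule M.** Take an index $i$ attaining the minimum that defines $m_I$, and an index $j$ attaining the maximum that defines $M_I$.

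**Rule F.** If some free variable has $g_i\le m_I+V/4$, take any such $i$. If some free variable has $g_j\ge M_I-V/4$, take any such $j$. An index not selected in this way is selected by Rule M.

Rule M is the selection of Chang and Lin. Rule F has the same $O(l)$ cost and guarantees $g_j-g_i\ge V/2$, so it is a constant-factor violating pair in the sense of Chen et al. (2006). A preference for free variables already appears in (Platt 1998).

Let $D_{ij}\le2$ be the distance between the feature vectors of the two selected variables. The iteration increases $a_i$ and decreases $a_j$ by the optimal step length

$$t=\min\{(g_j-g_i)/D_{ij}^2,\ 1-a_i,\ a_j\},$$

where the first entry is $+\infty$ if $D_{ij}=0$. The objective decreases by

$$t(g_j-g_i)-\tfrac12t^2D_{ij}^2\ \ge\ \tfrac12t(g_j-g_i)\ \ge\ \tfrac12t^2D_{ij}^2.\tag{4.3}$$

Call the iteration *clipped* if it ends with $a_i=1$ or $a_j=0$. A clipped iteration may make almost no progress and need not reduce the number of free variables. The same difficulty arises for swap steps of the pairwise Frank-Wolfe method (Lacoste-Julien and Jaggi 2015), where Tsuji et al. (2022) removed it by preferring active atoms. The next lemma deals with it here.

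**Lemma 5** *Consider consecutive iterations which all start with $V\ge v>0$ and whose step lengths sum to $S$.*

1. *Under either rule, at most $8S/v$ of them are unclipped.*
2. *Under Rule F, variables leave a bound at most $4(1+S+16S/v)$ times in total.*
3. *Under Rule M, if there are never more than $f$ free variables, at most $f(1+4S/v)+2S$ of them are clipped.*

**Proof.** An unclipped iteration has $t\ge(V/2)/4\ge v/8$, which gives the first statement.

A step of length $t$ changes each $g_k$ by at most $2t$. The only index which can join $\{k:a_k<1\}$ is $j$, and its gradient entry exceeds the minimum in its block before the step. So in both blocks $m_I$ decreases by at most $2t$. Similarly, $M_I$ increases by at most $2t$. Therefore, for every block $I$ and $k\in I$,

$$g_k-m_I\ \text{ and }\ M_I-g_k\ \text{ each increase by at most }4t.\tag{4.4}$$

For Rule F, consider two iterations which raise a variable from zero in the same block $I$. Let $i$ be the variable raised in the earlier one. It was selected by Rule M, so $g_i=m_I$ at that time. Suppose the step lengths from the earlier iteration up to, but excluding, the later one sum to less than $\min\{1,v/16\}$.

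By (4.4), $g_i-m_I<v/4$ throughout. A variable selected for decrease has $g_j-m_I\ge3V/4$, so $a_i$ is never decreased. It also stays below 1. Thus at the later iteration $a_i$ is free and $g_i\le m_I+V/4$. Rule F then raises a free variable, a contradiction.

Hence each block has at most $1+S/\min\{1,v/16\}$ departures from zero. The same argument applies to departures from one. This proves the second statement.

For Rule M, divide the iterations into groups, closing a group as soon as its step lengths sum to at least $v/4$. There are at most $1+4S/v$ groups. A variable is increased only when $g_k=m_I$, and it is decreased only when $g_k-m_I\ge v$. By (4.4), it cannot be increased and later decreased within one group. The reverse order is excluded in the same way.

So within a group each variable moves in one direction and arrives at a bound at most once. If it was not free at the start of the group, it must travel a distance of 1 to do so. All variables together travel $2S$, which proves the third statement. □

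We can now state the main theorem. Let $R=\max_iy_i-\min_iy_i$.

**Theorem 3** *Let $0<\theta<1$, and define*

$$L=\log\Big(2+\frac{lR+C}{\eta}\Big),\qquad\kappa=1+\theta^{-2}\log^2(l/\theta)\Big(Cp\nu l+Cd\min\Big\{\frac1\eta,\,pl\Big\}\Big).$$

*Under Assumption 1, the following hold with probability at least $1-\theta$.*

1. *With Rule F, the method stops after $O(L(\nu l+\kappa))$ iterations.*
2. *With Rule M, it stops after $O(L(\nu l+f\kappa))$ iterations, of which $O(L\kappa)$ are unclipped. Here $f$ is one plus the largest number of free variables during the run, and $f=O(\min\{l,L\kappa\})$.*

**Proof.** Put $\eta'=\eta/C$. On the event of Theorem 2, every iterate with $V\ge\eta'$ satisfies

$$\Delta\le O(\kappa)V^2,\qquad\Delta\le\nu lV.\tag{4.5}$$

The initial point has $\boldsymbol\beta=0$. Since $\mathbf e^T\hat{\boldsymbol\beta}=0$, initially $\Delta\le-\mathbf q^T\hat{\boldsymbol\beta}\le\nu lR/(2C)$.

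Take any finite initial part of the run and divide it into phases according to the value of $\Delta$ at the start of each iteration. The last phase consists of the iterations with $\Delta\le\min\{\eta',\eta'^2\}$. The others are grouped by $G/2<\Delta\le G$, with $G$ a power of two. As $\Delta$ is nonincreasing, each phase consists of consecutive iterations. There are $O(L)$ phases.

In a given phase, let $v$ be the least violation and $S$ the total step length. By (4.3), the objective decreases by at least $Sv/4$. For a phase other than the last, this gives $S\le4G/v$. Applying (4.5) at an iterate with $V=v$ gives $G\le2\nu lv$ and $G=O(\kappa v^2)$. Hence

$$S=O(\nu l),\qquad S/v=O(\kappa).\tag{4.6}$$

In the last phase $v\ge\eta'$, so $S\le4$ and $S/v\le4$, and (4.6) holds again.

By Lemma 5, either rule has $O(L\kappa)$ unclipped iterations. Each clipped iteration brings a variable to a bound, and over the whole run the arrivals at bounds exceed the departures by at most two. Thus Lemma 5 gives $O(L(\nu l+\kappa))$ clipped iterations for Rule F and $O(L(\nu l+f\kappa))$ for Rule M. These bounds hold for every finite initial part, so the methods stop.

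Finally, a clipped iteration cannot increase the number of free variables, and an unclipped one adds at most two. Hence $f=O(\min\{l,L\kappa\})$. □

We note three consequences, with θ fixed and $\tilde O$ hiding $L$ and powers of $\log l$.

- If $\eta\ge d/(p\nu l)$, Rule F needs $\tilde O(\nu l(1+Cp))$ iterations, whatever the kernel.
- For every tolerance, Rule F needs $\tilde O(\nu l+Cpld)$ iterations and Rule M needs $\tilde O(l+Cpl^2d)$. The tolerance enters only through $L$.
- In the normalization of Schölkopf et al. (2000) we have $C=C_0/l$, so $d\le1+C_0p$. For fixed $C_0p$, both rules need $O(L\nu l)$ iterations plus a term polynomial in $L$ and $\log l$.

## 5 Lower Bounds for Any Working Set Selection

A *two-variable method* starts from a feasible point with $\boldsymbol\alpha=\boldsymbol\alpha^*$, repeatedly minimizes (1.1) exactly over two variables, and stops when $V<\eta/C$. The pairs may be chosen in any way, even with knowledge of the solution. Let

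$$D=\min_{i\ne j}\|\phi(\mathbf x_i)-\phi(\mathbf x_j)\|.$$

**Lemma 6** *If a two-variable method reaches $\boldsymbol\beta$ in $T$ iterations, then*

$$T\ge\|\boldsymbol\beta\|_1/2\qquad\text{and}\qquad 8T\Delta(\mathbf 0)\ge D^2\|\boldsymbol\beta\|_1^2.$$

**Proof.** Only pairs in the same block can move. The step lengths satisfy $t_k\le1$ and $2\sum_kt_k\ge\|\boldsymbol\beta\|_1$, which gives the first inequality. By (4.3), $D^2\sum_kt_k^2\le2\Delta(\mathbf 0)$. The second inequality follows from $(\sum_kt_k)^2\le T\sum_kt_k^2$. □

It remains to show that the method cannot stop while $\|\boldsymbol\beta\|_1$ is small. Here the noise is used again.

**Theorem 4** *Let $\nu<1$. Under Assumption 1, with probability at least $1-O\big((d/l+p\eta)/(1-\nu)\big)$, every two-variable method needs at least*

$$\max\Big\{\frac{\nu l}2,\ \frac{D^2(C\nu l)^2}{4\|\mathbf w_0\|^2+8C\nu l\,r_0}\Big\}$$

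*iterations. Here $\mathbf w_0$ and $b_0$ are arbitrary, and $r_0=\max_i|y_i-\mathbf w_0^T\phi(\mathbf x_i)-b_0|$. In particular, it needs at least $D^2C\nu l/(4R)$ iterations.*

**Proof.** Put $\eta'=\eta/C$. Let $\tilde{\boldsymbol\beta}$ and $\tilde N$ be the minimizer and counting function for $\nu=1$. By Lemma 4, $E\tilde N(4\eta')=O(d+pl\eta)$. So with the stated probability,

$$6\tilde N(4\eta')<(1-\nu)l.\tag{5.1}$$

We claim that under (5.1), every feasible point with $V<\eta'$ has $a_ia_{l+i}=0$ for all $i\le l$. Suppose instead that $a_i>0$ and $a_{l+i}>0$. As $\nu<1$, some $k\le l$ has $a_k<1$ and $a_{l+k}<1$. The stopping condition in the two blocks gives $|g_i-g_k|<\eta'$.

If $\beta_j<1$, then either $a_j<1$, which gives $g_j>g_i-\eta'$, or $a_{l+j}>0$, which gives $g_j>g_k-\eta'$. In both cases $g_j>g_i-2\eta'$. Similarly, $\beta_j>-1$ implies $g_j<g_i+2\eta'$. With $s=\|\boldsymbol\beta-\tilde{\boldsymbol\beta}\|_1$, convexity gives

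$$F(\boldsymbol\beta)-F(\tilde{\boldsymbol\beta})\le\sum_{j=1}^l(g_j-g_i)(\beta_j-\tilde\beta_j)\le2\eta's.$$

By (3.3) for $\nu=1$, we get $s\le2\tilde N(4\eta')+s/2$, so $s\le4\tilde N(4\eta')$. On the other hand, (3.5) gives $s\ge l-2\tilde N(0)-\nu l$. This contradicts (5.1) and proves the claim.

Thus the final iterate has $\|\boldsymbol\beta\|_1=\nu l$. To apply Lemma 6, let $\mathbf u=\sum_i\hat\beta_i\phi(\mathbf x_i)$. Since $\mathbf e^T\hat{\boldsymbol\beta}=0$,

$$\Delta(\mathbf 0)=-\frac{\|\mathbf u\|^2}2-\mathbf q^T\hat{\boldsymbol\beta}\le-\frac{\|\mathbf u\|^2}2+\frac{\|\mathbf w_0\|\|\mathbf u\|+\nu lr_0}{C}\le\frac{\|\mathbf w_0\|^2}{2C^2}+\frac{\nu lr_0}{C}.$$

The bound follows. For the last statement take $\mathbf w_0=0$ and let $b_0$ be the midpoint of the range of the targets. □

Theorems 3 and 4 match for the kernel and the attribute range used by Chang and Lin (2002).

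**Theorem 5** *Fix $A,\zeta>0$. Let the inputs be independent and uniform on $[-1,1]^n$ with $n=\lceil216\log l\rceil$, and let $Q_{ij}=e^{-\|\mathbf x_i-\mathbf x_j\|^2/n}$. Let $y_i$ be $\mathbf w_0^T\phi(\mathbf x_i)+b_0$ plus independent $N(0,\sigma^2)$ noise. Suppose*

$$\nu\le0.9,\qquad1\le\frac C\sigma\le l^A,\qquad\|\mathbf w_0\|^2\le C\nu l\sigma,\qquad\frac{l^\zeta}{\nu l}\le\frac\eta\sigma\le\frac1{\log l}.$$

*Then, with probability tending to one as $l\to\infty$:*

1. *Every two-variable method needs $\Omega\big((C\nu l/\sigma)/\sqrt{\log l}\big)$ iterations.*
2. *Rule F needs $O\big((C\nu l/\sigma)\log^6l\big)$ iterations.*

*The constants depend only on $A$ and $\zeta$.*

**Proof.** Assumption 1 holds with $p=O(\sqrt{\log l}/\sigma)$. To bound $d$, use the standard expansion

$$Q_{ij}=e^{-\|\mathbf x_i\|^2/n}e^{-\|\mathbf x_j\|^2/n}\sum_{s\ge0}\frac{(2\mathbf x_i^T\mathbf x_j/n)^s}{s!},$$

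whose terms are positive semidefinite. The terms with $s<k$ form a matrix of rank at most $\binom{n+k}{k}$. The remainder has diagonal entries at most $2^k/k!$. Weyl's inequality gives

$$d\le1+\binom{n+k}{k}+Cpl\,\frac{2^k}{k!}.$$

Taking $k$ to be a sufficiently large multiple of $\log l/\log\log l$ makes the last term at most 1. Also $\binom{n+k}{k}\le(e(n+k)/k)^k=l^{o(1)}$. So $d=l^{o(1)}$, and $Cd/\eta\le C\nu l/\sigma$ for large $l$.

With probability tending to one, all noise terms are at most $2\sigma\sqrt{\log l}$ in absolute value. Then $r_0\le2\sigma\sqrt{\log l}$ and $R\le2\|\mathbf w_0\|+2r_0$, so $L=O(\log l)$. Theorem 3 with $\theta=1/\log l$ gives the second statement.

The quantity $\|\mathbf x_i-\mathbf x_j\|^2/n$ is an average of $n$ independent variables in $[0,4]$ with mean $2/3$. By Hoeffding's inequality, it is below $1/3$ with probability at most $e^{-n/72}\le l^{-3}$. Hence $D^2\ge2-2e^{-1/3}>1/2$ with probability at least $1-1/l$. Since $d/l+p\eta\to0$, Theorem 4 gives the first statement. □

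The upper bound in this proof holds for arbitrary inputs in $[-1,1]^n$ with $n=O(\log l)$. If ν is fixed, the lower limit on $\eta$ can be relaxed to $\sigma l^{-O(1)}$ at the price of the factor $d=l^{o(1)}$.

Next we give an example where the last term of (1.2) dominates and is attained. Let $l\ge64$ be even, and let $\mathbf s\in\{-1,1\}^l$ have sum zero. Take

$$C=\nu=1,\qquad\eta=\frac1{8l},\qquad\mathbf Q=\mathbf I-\Big(1-\frac{16}l\Big)\frac{\mathbf s\mathbf s^T}l,\qquad\mathbf y=-\frac8l\mathbf s+\boldsymbol\xi,$$

where the $\xi_i$ are independent and uniform on $[-l^{-1/2},l^{-1/2}]$. Then $D^2\ge1$, $p=\sqrt l/2$ and $d=\Theta(l)$.

The minimizer of $F$ on the hyperplane $\mathbf e^T\boldsymbol\beta=0$ is $c\,\mathbf s-\boldsymbol\xi^\perp$. Here $c=1/2-\mathbf s^T\boldsymbol\xi/16$, and $\boldsymbol\xi^\perp$ is obtained by centering $\boldsymbol\xi$ within each sign class of $\mathbf s$. By Chebyshev's inequality, $3/8\le c\le5/8$ with probability at least $11/12$. In that case this point lies in $P$, so it is $\hat{\boldsymbol\beta}$, and $\Delta(\mathbf 0)\le8c^2+1/2<4$.

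When a method stops, (4.1) gives

$$8(\mathbf s^T\boldsymbol\beta/l-c)^2\le\Delta(\boldsymbol\beta)\le1/8,$$

so $\|\boldsymbol\beta\|_1\ge l/4$. By Lemma 6, it has used at least $l^2/512$ iterations. In this example $Cp\nu l=l^{3/2}/2$, while $Cd\min\{1/\eta,pl\}=\Theta(l^2)$.

## 6 Comparison with Experiments

The results suggest that, for a given data set with small $d/l$, the number of iterations should be roughly proportional to $C\nu l$. We have not run new experiments. Table 1 takes the counts for the four largest problems in Tables 1 and 2 of (Chang and Lin 2002) and divides them by $C\nu l$.

Table 1: Published numbers of ν-SVR iterations divided by $C\nu l$

| Problem | $l$ | $C$ | $\nu=0.2$ | $\nu=0.4$ | $\nu=0.6$ | $\nu=0.8$ |
|---|---|---|---|---|---|---|
| space_ga | 3107 | 1 | 8.1 | 7.2 | 6.6 | 6.6 |
| | | 100 | 8.2 | 6.8 | 5.9 | 5.5 |
| abalone | 4177 | 1 | 5.0 | 4.9 | 5.0 | 5.5 |
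| | | 100 | 5.6 | 5.4 | 4.8 | 5.0 |
| cpusmall | 8192 | 1 | 4.9 | 5.1 | 4.6 | 4.3 |
| | | 100 | 6.0 | 5.4 | 5.2 | 4.7 |
| cadata | 20640 | 1 | 2.9 | 3.0 | 2.8 | 2.6 |
| | | 100 | 2.6 | 2.6 | 2.3 | 2.2 |

For each problem the raw counts vary by a factor of more than 270, while the ratios vary by a factor of less than 1.5. The ratios are also far below $1/\eta=1000$, the order obtained from (4.1) without using the noise. These runs used Rule M on real data, so they illustrate the scaling but are not instances of Theorem 5.

## 7 Conclusions and Discussions

Noise in the targets gives the dual of ν-SVR a polynomial error bound for every bounded kernel. It also keeps $\nu^*$ near one when the effective dimension is small compared with $l$. A two-variable method must then move a total mass of order $C\nu l$. On separated inputs its average step is of order at most $\sigma$, up to logarithmic factors, and Rule F attains the resulting number of iterations. This gives an explanation for the growth with both $C$ and ν.

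Three questions remain open. First, for the unmodified Rule M our bound has the extra factor $f$, which comes entirely from short clipped steps; we do not know whether it can be removed. Second, the lower bound weakens when some inputs are close together, so a selection which seeks out close pairs may be faster in low dimension. Third, the example of Section 5 shows that a polynomial dependence on $d$ is necessary at small tolerances, but we have not shown that the term $Cpld$ is sharp.
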